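\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\FOtwo}{$\text{FO}^2$}
\newcommand{\Ctwo}{$\text{C}^2$}
\newcommand{\sharpP}{$\mathsf{\#P}$}

\title{Weighted Model Counting with Bounded Treewidth Evidence\\
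beyond Two Variables: An Algorithm and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) is the problem of summing the weights of all models of a sentence on a finite domain. K\r{u}la et al.\ proved that for a fixed sentence of the two-variable logic \Ctwo{} it takes polynomial time under binary evidence of bounded treewidth. We extend this theorem to \emph{anchored logic}, which has arbitrarily many variables and quantifiers over sets, and which restricts how unknown non-unary relations are accessed. The logic contains \Ctwo{}, the uniform one-dimensional fragment, and monadic second-order logic over the evidence. It can also impose a monadic second-order condition on every row of an unknown binary relation. The evidence may have any arity and bounded treewidth, or be binary and have bounded clique-width. We then classify the universal fragments that are defined by prescribing which unknown non-unary atoms, without repeated variables, may occur together in a conjunct. Each such fragment is either covered by our algorithm or contains a sentence that is \sharpP-hard when the evidence is a forest. As an application, we count envy-free seating arrangements with a fixed number of agent classes in polynomial time on graphs of bounded treewidth or clique-width, with no bound on the degree.
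\end{abstract}

\section{Introduction}

In weighted first-order model counting (WFOMC) one is given a sentence, a finite domain and weights for the predicates, and has to find the total weight of the models. Inference in Markov logic networks and in probabilistic logic programs reduces to this problem \citep{VMD14}, and so do many problems of enumerative combinatorics.

A fragment of logic is \emph{domain-liftable} if WFOMC for each of its sentences takes time polynomial in the size of the domain. Examples are the two-variable fragment \FOtwo{} \citep{V11,VMD14}, its extension \Ctwo{} by counting quantifiers \citep{K21}, the further extension by modulo counting \citep{Sun26}, and the uniform one-dimensional fragment \citep{KL18}. On the negative side, there is a three-variable sentence whose model count is $\mathsf{\#P}_1$-hard \citep{BVGS15}.

Usually some predicates are \emph{observed}, and only the remaining, \emph{hidden} ones are summed over. The interpretation of the observed predicates is the \emph{evidence}. For example, let $E$ be an observed social network and consider
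\begin{equation}\label{eq:news}
\forall x\forall y\forall z:\ \pr{Heard}(x,x)\land\big(\pr{Heard}(x,y)\land \pr{Talks}(y)\land E(y,z)\to \pr{Heard}(x,z)\big).
\end{equation}
Every person $x$ has a piece of news, $\pr{Heard}(x,y)$ says that it has reached $y$, and talkative people pass on all they hear. A model chooses the talkative people and, for each piece of news, the set of people who know it.

Arbitrary binary evidence makes even \FOtwo{} \sharpP-hard \citep{VD12}. Evidence of bounded Boolean rank is tractable \citep{VD13}. Our starting point is the theorem of \citet{Kula25}: \Ctwo{} with cardinality constraints is domain-liftable under unary evidence and binary evidence whose Gaifman graph has bounded treewidth.

Those authors point out that their theorem is incomparable with Courcelle's theorem \citep{C90} and its counting versions \citep{ALS91,CMR01}. Their theorem allows hidden binary relations but only two variables. Courcelle's theorem allows any number of variables and set quantifiers, but its unknowns are sets of vertices or edges. Sentence~\eqref{eq:news} belongs to neither language, since it has three variables and $\pr{Heard}$ may hold on any pair of elements.

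\subsection{Our Contributions}

We define \emph{anchored logic} and prove that it is domain-liftable, with cardinality constraints, under evidence of any arity and bounded treewidth and under binary evidence of bounded clique-width (Theorem~\ref{thm:main}). In this logic the observed predicates and the hidden unary predicates may be used freely in counting monadic second-order (CMSO) formulas. Every other hidden predicate is of one of two kinds. A \emph{tuple predicate} is read on one set of elements at a time, as binary predicates are in \Ctwo{}. A \emph{row predicate} $R$ is binary and is read one row $\{y:R(x,y)\}$ at a time, as $\pr{Heard}$ is in~\eqref{eq:news}. The rows may be subject to any CMSO condition, and the size of each column to any numerical condition. Thus one theorem gives the tractability results of \citet{Kula25}, \citet{VD13} and \citet{KL18} and the polynomial-time counting form of Courcelle's theorem, and it covers sentences such as~\eqref{eq:news}.

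The main difficulty lies in the row predicates. The $n$ rows are not interchangeable, because each depends on the position of its owner in the evidence. They are not independent either, because they share the hidden unary predicates. Our recursion multiplies the contributions of the rows into a polynomial of degree $n$ in a constant number of variables, and sums out the shared predicates coefficient by coefficient.

We next show that the two kinds of predicates are exactly what tractability allows (Theorem~\ref{thm:dichotomy}). A \emph{pattern} lists which hidden non-unary atoms, without repeated variables, may occur together in a conjunct of a universal sentence; other atoms are unrestricted. If the symbols of the pattern can be split into tuple and row symbols, our algorithm applies to every sentence with that pattern. If they cannot, some sentence with that pattern is \sharpP-hard with unit weights on evidence of treewidth one.

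Finally, \citet{Kula25} count stable and envy-free seating arrangements with a fixed number of classes on graphs of bounded treewidth and bounded degree. For envy-free arrangements we remove the degree bound and also allow bounded clique-width (Theorem~\ref{thm:seating}).

\begin{remark}
Several ingredients have precedents. The syntax for tuple predicates follows the uniform one-dimensional fragment \citep{HK14,KL18}, and numerical conditions with one free variable appear in \citet{GS18}. \citet{KM15} combine logical types with counts to compute Ising polynomials on graphs of bounded clique-width. The closest precedents for row predicates are MSO partitioning \citep{R07} and shifted optimization over MSO-definable sets \citep{GHKO17}. These are decision and optimization problems about unboundedly many interchangeable sets. \citet{KVZ16} combine \Ctwo{} with MSO on a reduct of bounded treewidth in order to decide finite satisfiability. \citet{Zou26} count the graphs of bounded treewidth that satisfy an MSO sentence. There the width bound is on the unknown graph, whereas here it is only on the evidence.
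\end{remark}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and put $0^0=1$. For a vector $\bv$ and an exponent vector $\ba$, let $\bv^{\ba}=\prod_i v_i^{\alpha_i}$ and $|\ba|=\sum_i\alpha_i$. The coefficient of $\bY^{\bb}$ in a polynomial $\Gamma$ is $[\bY^{\bb}]\Gamma$.

\subsection{First-Order and Monadic Second-Order Logic}

Vocabularies are finite and consist of predicates $P$ of arity $\ar(P)\ge1$. Equality is always available. The logic \Ctwo{} has two variables and the quantifiers $\exists_{=j}$, $\exists_{\le j}$ and $\exists_{\ge j}$. The logic CMSO extends first-order logic by quantifiers over sets of elements and by the \emph{set atoms} $x\in X$ and $|X|\equiv i\pmod j$. A \emph{cardinality constraint} compares the number $|P|$ of true ground atoms of $P$ with an integer.

\subsection{Evidence}

Let $\Delta$ be a domain of size $n\ge1$. Each predicate is either \emph{observed} or \emph{hidden}.

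\begin{definition}[Evidence]
\emph{Evidence} is a set $\E$ of ground atoms of observed predicates over $\Delta$. These atoms are true, and all other atoms of observed predicates are false. A \emph{model} of $\Psi\land\E$ is an interpretation of the hidden predicates that, together with $\E$, satisfies $\Psi$. The \emph{Gaifman graph} of $\E$ has vertex set $\Delta$ and joins two distinct elements if they occur in a common atom of $\E$.
\end{definition}

This is closed-world evidence. Open-world evidence, which fixes some atoms of a hidden predicate $P$, reduces to it as in \citet{Kula25}. One lists the fixed atoms in observed predicates $P^\top,P^\bot$ and adds the conjunct $\forall\bar x:(P^\top(\bar x)\to P(\bar x))\land(P^\bot(\bar x)\to\lnot P(\bar x))$. This conjunct belongs to the logic defined in Section~\ref{sec:logic}.

\subsection{Weighted Model Counting and Data Complexity}

\begin{definition}[WFOMC]
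Given weights $w(P),\overline w(P)$ for the hidden predicates, the WFOMC of $\Psi\land\E$ and its \emph{counting polynomial} are, respectively,
\[
\sum_{\mu}\prod_P w(P)^{|P|}\,\overline w(P)^{\,n^{\ar(P)}-|P|}
\qquad\text{and}\qquad
Z_{\Psi,\E}(\bm z)=\sum_\mu\prod_P z_P^{|P|}.
\]
Here $\mu$ ranges over the models of $\Psi\land\E$, $P$ ranges over the hidden predicates, and $|P|$ is evaluated in $\mu$.
\end{definition}

We keep the name WFOMC when $\Psi$ has set quantifiers. Weights of observed predicates only contribute a known factor and are omitted.

The sentence is always fixed, and the input is $\Delta$ and $\E$. Then $Z_{\Psi,\E}$ has polynomially many coefficients, each with polynomially many bits. They give the WFOMC for any weights with polynomially many arithmetic operations, and cardinality constraints merely select some of them. To prove domain-liftability with cardinality constraints, it therefore suffices to list the coefficients of $Z_{\Psi,\E}$ in time polynomial in $n$.

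\subsection{Treewidth, Clique-Width and Tree Automata}

A \emph{tree decomposition} of a graph is a tree with a set of vertices, a \emph{bag}, at each node. Every edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. The \emph{treewidth} is at most $k$ if there is a decomposition whose bags have size at most $k+1$.

Evidence with predicates of arity at most two has \emph{clique-width} at most $k$ if it can be built with colors from $[k]$ by four operations: create a colored element together with its unary and reflexive atoms; take a disjoint union; change color $i$ to $j$; and, for $i\ne j$, add $P(a,b)$ for all $a$ of color $i$ and $b$ of color $j$.

\begin{definition}[Width]
Evidence has \emph{width at most $k$} if its Gaifman graph has treewidth at most $k$, or if its predicates have arity at most two and it has clique-width at most $k$.
\end{definition}

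Binary evidence of bounded Boolean rank has bounded clique-width. Indeed, its elements fall into boundedly many classes that determine all atoms on two distinct elements, so the elements can be added one at a time using one spare color.

We use Courcelle's theorem in the following automaton form.

\begin{lemma}[\citealp{C90,ALS91,CE12}]\label{lem:automata}
Fix $k$ and a CMSO formula $\chi(X_1,\dots,X_l)$ over the observed predicates. There is a finite set $Q$ such that, given evidence of width at most $k$, one can compute in polynomial time
\begin{itemize}
\item a rooted tree $T$, independent of $\chi$, whose leaves are the elements of $\Delta$ and whose inner nodes have two ordered children, and
\item maps $\delta_a:\{0,1\}^l\to Q$ for the leaves $a$, maps $\delta_u:Q\times Q\to Q$ for the inner nodes $u$, and a set $\Acc\subseteq Q$,
\end{itemize}
with the following property. For $A_1,\dots,A_l\subseteq\Delta$, let the state of a leaf $a$ be $\delta_a$ applied to the bits recording which $A_i$ contain $a$. Let the state of an inner node $u$ be $\delta_u$ applied to the states of its children. Then $\chi(A_1,\dots,A_l)$ holds if and only if the state of the root is in $\Acc$.
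\end{lemma}

\begin{proof}
We recall how this form follows from the standard results. First encode $\E$ by a tree with at most two children per node, labeled from a fixed finite alphabet, so that the elements are among its leaves and the observed relations are defined by fixed MSO formulas.

For clique-width, the encoding is an expression that builds $\E$ with a number of colors bounded in terms of $k$. One can be found in polynomial time; see \citet{OS06}, \citet{KR13} and \citet[Chapter~6]{CE12}.

For treewidth, compute a decomposition \citep{B96} and make it nice. Then nodes have at most two children, adjacent bags are nested, and each element is forgotten at exactly one node, which has one child. Attach the element to that node as a new leaf. Color the elements with $k+1$ colors that are distinct within every bag. Label each new leaf by its color, and each old node by the colors in its bag and the true atoms among them. The bags containing an element are definable as a connected set of nodes carrying its color. Every true atom lies within a bag, so the observed relations are definable.

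Now translate $\chi$ into a formula about the tree, and then into a deterministic bottom-up automaton \citep{TW68,C90}. A subtree without elements has a constant state, which we absorb into the transition of its parent. A node left with one child acts as a map $Q\to Q$, which we compose with the transition of that child. The remaining tree is $T$.
\end{proof}

\section{Approach}

We first define anchored logic. We then give an algorithm for sentences in a normal form, and at the end of the section we reduce all anchored sentences to that form.

\subsection{Anchored Logic}\label{sec:logic}

Every hidden predicate of arity at least two is declared to be either a \emph{tuple predicate} or a \emph{row predicate}. Row predicates must be binary.

\begin{definition}[Anchored Logic]\label{def:logic}
The following notions are defined by simultaneous induction. A \emph{basic formula} is an observed atom, a hidden unary atom, an equality, a set atom, or a property applied to a variable. Basic formulas are treated as atomic.

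A \emph{row formula} $\varphi(x,y)$ with \emph{anchor} $x$ is built, by connectives and by quantifiers over elements and sets, from basic formulas and atoms $R(x,v)$, where $R$ is a row predicate and $v$ is any variable. Its free variables are among $x,y$, and the anchor is not quantified.

A \emph{tuple formula} $\varphi(x_1,\dots,x_r)$ with \emph{anchors} $x_1,\dots,x_r$, where $r\ge1$, is built in the same way from basic formulas and atoms of tuple predicates whose set of variables is exactly $\{x_1,\dots,x_r\}$. Its free variables are among the anchors, and the anchors are not quantified.

A \emph{property} has one of three forms.
\begin{itemize}
\item[(P1)] A row formula $\varphi(x)$ with no free variable other than its anchor.
\item[(P2)] $(\#x\,\varphi_1(x,y),\dots,\#x\,\varphi_l(x,y))\in D$, a property of $y$. Here the $\varphi_i$ are row formulas with anchor $x$, the term $\#x\,\varphi_i$ is the number of $x$ satisfying $\varphi_i$, and $D\subseteq\{0,\dots,n\}^l$ is any relation, given as a table with the input.
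\item[(P3)] $\exists_K(x_2,\dots,x_r)\,\varphi(x_1,\dots,x_r)$, a property of $x_1$. It says that the number of tuples $(x_2,\dots,x_r)$ satisfying the tuple formula $\varphi$ lies in $K$, where $K\subseteq\N$ is a fixed ultimately periodic set.
\end{itemize}
An \emph{anchored sentence} is a conjunction of sentences $\forall x:\theta(x)$ in which $\theta$ is a property.
\end{definition}

Form (P3) includes existential, universal, counting and modulo counting quantifiers. For $r=1$ and $K=\{1\}$ it is just $\varphi(x_1)$.

\begin{example}\label{ex:c2}
Every \Ctwo{} sentence is equivalent to an anchored one. Declare all hidden non-unary predicates to be tuple predicates. By induction, every subformula with at most one free variable is equivalent to a property. Atoms in one variable are covered by (P3) with $r=1$, and Boolean combinations by (P1). The scope of a quantifier is a Boolean combination of atoms in both $x$ and $y$ and of formulas with at most one free variable. It is thus a tuple formula with anchors $x,y$, and (P3) applies. The same argument covers the uniform one-dimensional fragment.
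\end{example}

\begin{example}\label{ex:rows}
Sentence~\eqref{eq:news} is anchored, with $\pr{Heard}$ as a row predicate. It stays anchored if we require each set $\{y:\pr{Heard}(x,y)\}$ to be connected in $E$, or require that exactly those people talk who have heard at least $n/2$ pieces of news.

Every CMSO sentence over the observed and the hidden unary predicates is anchored. So is MSO partitioning \citep{R07} into a given number of at most $n$ parts. Mark that many elements by unary evidence, and say that their rows satisfy the given formula, that all other rows are empty, and that every element lies in exactly one row.
\end{example}

Let $R_1,\dots,R_m$ be the row predicates. In a given interpretation, the \emph{unary type} $\tau_b$ of an element $b$ is the set of hidden unary predicates true at $b$. Its \emph{degree vector} $\bm c_b$ has entries $c_{b,i}=|\{a:R_i(a,b)\}|$. A row or tuple formula is \emph{flat} if it uses no properties as basic formulas.

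\begin{definition}[Normal Form]
A \emph{normal sentence} is a conjunction of
\begin{itemize}
\item a \emph{row rule} $\forall x:\rho(x)$, where $\rho$ is a flat row formula with anchor $x$;
\item finitely many \emph{tuple rules} $\forall\bar x:\varphi_j(\bar x)$, where $\varphi_j$ is a flat tuple formula with anchors $\bar x$;
\item a \emph{degree rule}, which says that $\kappa(\tau_b,\bm c_b)=1$ for all $b$, where $\kappa$ is a $0/1$ table given with the input.
\end{itemize}
\end{definition}

Several row rules can be merged into one, and so can several degree rules.

\subsection{The Recursion Framework}

Let $\Psi$ be normal and let $\E$ have width at most $k$. By interpolation, it suffices to evaluate $Z=Z_{\Psi,\E}(\bm z)$ at each integer point with $0\le z_P\le n^{\ar(P)}$. Fix such a point.

\paragraph{Separating the Rows and the Tuples}
The Vandermonde matrix $(t^c)$, with $t\in[n+1]$ and $0\le c\le n$, is invertible, and so is its $m$-th Kronecker power. We can therefore compute rationals $\gamma(\tau,\bm t)$ such that
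\begin{equation}\label{eq:vandermonde}
\kappa(\tau,\bm c)=\sum_{\bm t\in[n+1]^m}\gamma(\tau,\bm t)\,\bm t^{\bm c}
\qquad\text{for all }\bm c\in\{0,\dots,n\}^m .
\end{equation}
Call a pair $(\tau,\bm t)$ a \emph{label}. A \emph{labeling} $\sigma$ of a set of elements gives each element $b$ of the set a label $(\tau_b,\bm t_b)$. Its weight is
\[
W(\sigma)=\prod_b\Big(\gamma(\tau_b,\bm t_b)\prod_{U\in\tau_b}z_U\Big).
\]
A labeling of $\Delta$ interprets all hidden unary predicates. For such a labeling we define two kinds of sums.

First, the truth of $\rho(a)$ now depends only on the rows $B_i=\{b:R_i(a,b)\}$ of $a$. Let
\begin{equation}\label{eq:rowsum}
g_a(\sigma)=\sum_{\substack{B_1,\dots,B_m\subseteq\Delta\\ \text{satisfying }\rho(a)}}\ \prod_{i=1}^m\prod_{b\in B_i}z_{R_i}t_{b,i}.
\end{equation}

Second, let $r\ge1$ bound the arities of the tuple predicates and the numbers of anchors of the $\varphi_j$. The \emph{support} of a tuple or ground atom is the set of its elements. The truth of $\varphi_j(\bar a)$ depends only on the atoms of tuple predicates that have the same support as $\bar a$. For $A\subseteq\Delta$ with $1\le|A|\le r$, consider the truth assignments to the atoms of tuple predicates with support $A$. Give each the weight $\prod z_S$, with one factor for each true atom of a predicate $S$. Let $F_A(\sigma)$ be the total weight of the assignments that satisfy $\varphi_j(\bar a)$ for all $j$ and all $\bar a$ with support $A$.

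The degree rule contributes the factor $\prod_b\kappa(\tau_b,\bm c_b)$ to each interpretation. Expand this factor by~\eqref{eq:vandermonde}, and note that $\prod_b\bm t_b^{\bm c_b}=\prod_i\prod_{(a,b)\in R_i}t_{b,i}$. Once the labels are fixed, the sums $g_a$ and $F_A$ range over disjoint sets of ground atoms, which together are all the hidden non-unary atoms. Hence
\begin{equation}\label{eq:factor}
Z=\sum_\sigma W(\sigma)\prod_{1\le|A|\le r}F_A(\sigma)\prod_{a\in\Delta}g_a(\sigma).
\end{equation}
We evaluate this sum over the tree $T$ of Lemma~\ref{lem:automata}. Let $\Delta_u$ be the set of leaves in the subtree of a node $u$, and let $n_u=|\Delta_u|$. When we apply the lemma, hidden unary predicates are read as free set variables.

\paragraph{Tuple Configurations}
For $s\in[r]$, an \emph{$s$-table} $\pi$ is a truth assignment to the atoms of tuple predicates whose set of variables is exactly $\{y_1,\dots,y_s\}$, where the $y_i$ are fresh. Its weight $W(\pi)$ is defined as above. Let $\varphi_\pi(y_1,\dots,y_s)$ be the conjunction of all formulas obtained from some $\varphi_j$ by mapping its anchors \emph{onto} $\{y_1,\dots,y_s\}$ and replacing the atoms of tuple predicates by their values in $\pi$. For any enumeration $a_1,\dots,a_s$ of an $s$-element set $A$, the number $F_A(\sigma)$ is the total weight of the tables $\pi$ for which $\varphi_\pi(a_1,\dots,a_s)$ holds.

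For each set $\Theta$ of $s$-tables, let $\chi_{s,\Theta}$ be the CMSO formula saying that a set $X$ has an enumeration $y_1,\dots,y_s$ without repetitions for which $\Theta=\{\pi:\varphi_\pi(y_1,\dots,y_s)\}$. Apply Lemma~\ref{lem:automata} to these finitely many formulas and run the automata in parallel. This gives the \emph{tuple automaton}, with states $Q'$ and transitions $\delta'$. For $q\in Q'$, put $F(s,q)=\sum_{\pi\in\Theta}W(\pi)$ for any one $\Theta$ such that $q$ accepts $\chi_{s,\Theta}$, and put $F(s,q)=0$ if there is none. Then $F_A(\sigma)=F(|A|,q)$, where $q$ is the state of the root for $X=A$.

For a labeling $\sigma$ of $\Delta_u$, the \emph{configuration} $\bz_u(\sigma)$ has an entry for each $0\le s\le r$ and $q\in Q'$. The entry is the number of $s$-element sets $A\subseteq\Delta_u$ for which $X=A$ gives $u$ the state $q$. For a labeling of $\Delta$ we obtain
\begin{equation}\label{eq:tupleproduct}
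\prod_{1\le|A|\le r}F_A(\sigma)=F(\bz_{root}(\sigma)),
\qquad\text{where}\quad
F(\bz)=\prod_{s=1}^r\prod_{q\in Q'}F(s,q)^{\bz(s,q)}.
\end{equation}

\paragraph{Row Vectors}
Apply Lemma~\ref{lem:automata} to the formula saying that $X$ is a singleton $\{x\}$ and that $\rho(x)$ holds, where $R_i(x,v)$ is read as $v\in B_i$ for free set variables $B_1,\dots,B_m$. This gives the \emph{row automaton}, with states $[d]$, transitions $\delta$ and accepting set $\Acc$.

Let $\sigma$ be a labeling of $\Delta_u$, and give each choice of $B_1,\dots,B_m\subseteq\Delta_u$ the weight $\prod_i\prod_{b\in B_i}z_{R_i}t_{b,i}$. Define $\bv_u(\sigma)\in\mathbb Z^d$ to be the vector whose $q$-th entry is the total weight of the choices that give $u$ the state $q$ when $X=\emptyset$. For $a\in\Delta_u$, define $\bv_u^a(\sigma)$ in the same way with $X=\{a\}$.

All $n-n_u$ anchors outside $\Delta_u$ produce the same vector $\bv_u(\sigma)$ at $u$. The anchors inside $\Delta_u$ may all produce different vectors, but we only need their product as linear forms in new variables $\bY=(Y_1,\dots,Y_d)$:
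\[
\Gamma_u(\sigma;\bY)=\prod_{a\in\Delta_u}\langle\bv_u^a(\sigma),\bY\rangle .
\]
This polynomial is homogeneous of degree $n_u$. If $\bm 1_{\Acc}$ is the indicator vector of $\Acc$, then~\eqref{eq:rowsum} says that $g_a(\sigma)=\langle\bv_{root}^a(\sigma),\bm1_{\Acc}\rangle$. Consequently
\begin{equation}\label{eq:rowproduct}
\prod_{a\in\Delta}g_a(\sigma)=\Gamma_{root}(\sigma;\bm1_{\Acc}).
\end{equation}

\paragraph{The Table}
For a node $u$, a configuration $\bz$, and $\ba,\bb\in\N^d$ with $|\ba|=n-n_u$ and $|\bb|=n_u$, define
\begin{equation}\label{eq:table}
f(u,\bz,\ba,\bb)=\sum_{\sigma:\ \bz_u(\sigma)=\bz}W(\sigma)\cdot\bv_u(\sigma)^{\ba}\cdot[\bY^{\bb}]\Gamma_u(\sigma;\bY),
\end{equation}
where $\sigma$ ranges over the labelings of $\Delta_u$. By \eqref{eq:factor}, \eqref{eq:tupleproduct} and \eqref{eq:rowproduct}, the value we want is
\begin{equation}\label{eq:root}
Z=\sum_{\bz}F(\bz)\sum_{\substack{|\bb|=n\\ \beta_q=0\text{ for }q\notin\Acc}}f(root,\bz,\bm0,\bb).
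\end{equation}
We fill in the table from the leaves upward.

\paragraph{The Leaf Node}
A labeling of a leaf $b$ is a single label $(\tau,\bm t)$, so we evaluate~\eqref{eq:table} directly. The configuration has entry $1$ at $(0,\delta'_b(\tau,0))$ and at $(1,\delta'_b(\tau,1))$, and is zero elsewhere. The $q$-th entry of $\bv_b$ is
\[
\sum_{\bm e\in\{0,1\}^m:\ \delta_b(\tau,0,\bm e)=q}\ \prod_{i=1}^m(z_{R_i}t_i)^{e_i},
\]
and that of $\bv_b^b$ is the same sum with $\delta_b(\tau,1,\bm e)$. The argument after $\tau$ is the bit recording whether $b\in X$.

\paragraph{The Join Node}
Let $u$ have children $u_1,u_2$. A labeling $\sigma$ of $\Delta_u$ is a pair of labelings $\sigma_1,\sigma_2$ of $\Delta_{u_1},\Delta_{u_2}$, and $W(\sigma)=W(\sigma_1)W(\sigma_2)$. Write $\bz_i,\bv_i,\bv_i^a,\Gamma_i$ for the objects belonging to $u_i$ and $\sigma_i$.

A subset of $\Delta_u$ splits uniquely between the children. Hence $\bz_u(\sigma)=\bz_1*\bz_2$, where
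\[
(\bz_1*\bz_2)(s,q)=\sum_{s_1+s_2=s}\ \sum_{\delta'_u(q_1,q_2)=q}\bz_1(s_1,q_1)\,\bz_2(s_2,q_2).
\]
The sets $B_i$ split in the same way, and their weights multiply. For vectors $\bm V,\bm V'$ of length $d$, let $(\bm V\circ\bm V')_q=\sum_{\delta_u(i,j)=q}V_iV'_j$. Then
\[
\bv_u=\bv_1\circ\bv_2,\qquad
\bv_u^a=\bv_1^a\circ\bv_2\quad(a\in\Delta_{u_1}),\qquad
\bv_u^a=\bv_1\circ\bv_2^a\quad(a\in\Delta_{u_2}).
\]
Define two vectors of bilinear forms by
\[
L(\bm V',\bY)_i=\sum_jV'_j\,Y_{\delta_u(i,j)},\qquad
L'(\bm V,\bY)_j=\sum_iV_i\,Y_{\delta_u(i,j)}.
\]
They satisfy $\langle\bm V\circ\bm V',\bY\rangle=\langle\bm V,L(\bm V',\bY)\rangle=\langle\bm V',L'(\bm V,\bY)\rangle$. Multiplying over all anchors in $\Delta_u$ gives
\[
\Gamma_u(\bY)=\Gamma_1\big(L(\bv_2,\bY)\big)\cdot\Gamma_2\big(L'(\bv_1,\bY)\big).
\]
Expanding $\Gamma_1$ and $\Gamma_2$ into monomials, we get
\begin{equation}\label{eq:expand}
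\bv_u^{\ba}\,\Gamma_u(\bY)=\sum_{|\bb_1|=n_{u_1}}\ \sum_{|\bb_2|=n_{u_2}}
\big([\bY^{\bb_1}]\Gamma_1\big)\big([\bY^{\bb_2}]\Gamma_2\big)\,M_{\ba,\bb_1,\bb_2}(\bv_1,\bv_2,\bY),
\end{equation}
where
\[
M_{\ba,\bb_1,\bb_2}(\bm V,\bm V',\bY)=(\bm V\circ\bm V')^{\ba}\;L(\bm V',\bY)^{\bb_1}\;L'(\bm V,\bY)^{\bb_2}.
\]
The polynomial $M_{\ba,\bb_1,\bb_2}$ does not depend on the labeling. It is homogeneous in $\bm V$ of degree $|\ba|+|\bb_2|=n-n_{u_1}$, and homogeneous in $\bm V'$ of degree $|\ba|+|\bb_1|=n-n_{u_2}$. These are exactly the degrees stored in the tables of the two children.

Now take the coefficient of $\bY^{\bb}$ in~\eqref{eq:expand}, expand $M$ into monomials, multiply by $W(\sigma_1)W(\sigma_2)$, and sum over the pairs $\sigma_1,\sigma_2$ with $\bz_1*\bz_2=\bz$. The result is
\begin{equation}\label{eq:join}
\begin{aligned}
f(u,\bz,\ba,\bb)=\sum_{\bz_1*\bz_2=\bz}\ \sum_{\ba_1,\bb_1,\ba_2,\bb_2}
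&\big([\bm V^{\ba_1}(\bm V')^{\ba_2}\bY^{\bb}]\,M_{\ba,\bb_1,\bb_2}\big)\\
&\cdot f(u_1,\bz_1,\ba_1,\bb_1)\cdot f(u_2,\bz_2,\ba_2,\bb_2),
\end{aligned}
\end{equation}
where $|\ba_i|=n-n_{u_i}$ and $|\bb_i|=n_{u_i}$.

\subsection{Time Complexity}

The numbers $m$, $r$, $d$ and $|Q'|$ depend only on $\Psi$ and $k$. The entries of a configuration are at most $n^r$. So each of the $2n-1$ nodes has a table with at most $(n^r+1)^{(r+1)|Q'|}(n+1)^{2d}$ entries.
\begin{itemize}
\item At a leaf, each entry is a sum over $O((n+1)^m)$ labels.
\item At a join node, each $M_{\ba,\bb_1,\bb_2}$ is a product of $n$ quadratic forms in $3d$ variables. It has at most $(n+1)^{3d}$ monomials and is expanded by repeated multiplication. The sum~\eqref{eq:join} has at most one term for each pair of entries of the children.
\end{itemize}
The total number of arithmetic operations, including those for~\eqref{eq:root} and for the interpolation, is thus polynomial in $n$.

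The numbers involved also have polynomial length. The $\gamma(\tau,\bm t)$ solve integer linear systems of polynomial size, so they have numerators and a common denominator of polynomial length. The entries of the row vectors are integers with $O(n\log n)$ bits, and there are $2^{O(n\log n)}$ labelings. By~\eqref{eq:table}, every table entry has polynomial length. The coefficients of $M$ are at most $d^{2n}$, and the exponents in $F(\bz)$ are at most $n^r$. We have proved the following theorem.

\begin{theorem}\label{thm:normal}
For every fixed normal sentence $\Psi$ and fixed $k$, the polynomial $Z_{\Psi,\E}$ can be computed in time polynomial in $n$ for evidence $\E$ of width at most $k$.
\end{theorem}

\subsection{Implications of the Result}\label{sec:implications}

It remains to remove nested properties. As in the Skolemization of \citet{VMD14} and the treatment of counting quantifiers by \citet{K21}, we introduce weighted auxiliary predicates and extract a coefficient. The next lemma supplies the weights.

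\begin{lemma}\label{lem:exp}
Let $h:\N\to\{0,1\}$ be ultimately periodic. There are a root of unity $\xi$ and finitely many Laurent polynomials $\eta_i,\lambda_i\in\mathbb Q(\xi)[\varepsilon,\varepsilon^{-1}]$ such that, for every $c\in\N$, the sum $\sum_i\eta_i\lambda_i^c$ is a polynomial in $\varepsilon$ with constant term $h(c)$.
\end{lemma}

\begin{proof}
The function $h$ is the sum of a periodic function and a function of finite support. If $\xi$ is a primitive root of unity whose order is the period, the first summand is a $\mathbb Q(\xi)$-linear combination of the functions $c\mapsto(\xi^i)^c$. By linearity, it remains to treat the indicator function of a single number $j$. We have
\[
\sum_{i=0}^j\frac{(-1)^{j-i}\,\varepsilon^{-j}}{i!\,(j-i)!}\,(i\varepsilon)^c=S(c,j)\,\varepsilon^{c-j},
\]
where $S(c,j)$ is the Stirling number of the second kind. The right side is $0$ for $c<j$, is $1$ for $c=j$, and is a multiple of a positive power of $\varepsilon$ for $c>j$.
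\end{proof}

\begin{theorem}\label{thm:main}
For every fixed anchored sentence $\Psi$ and fixed $k$, the polynomial $Z_{\Psi,\E}$ can be computed in time polynomial in $n$ for evidence $\E$ of width at most $k$. Hence anchored logic with cardinality constraints is domain-liftable under evidence of any arity and bounded treewidth, and under unary and binary evidence of bounded clique-width.
\end{theorem}

\begin{proof}
Working from the inside out, replace each property by a fresh hidden unary predicate $U$, and add a definition of $U$. At that moment the formulas inside the property are flat.
\begin{itemize}
\item For (P1), the definition is the row rule $\forall x:U(x)\leftrightarrow\varphi(x)$.
\item For (P2), add fresh row predicates $R'_i$ with the row rules $\forall x\forall y:R'_i(x,y)\leftrightarrow\varphi_i(x,y)$. Add the degree rule that $U(y)$ holds exactly when the degrees of $y$ in $R'_1,\dots,R'_l$ form a vector in $D$.
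\item For (P3), add the \emph{counting definition} $\forall x_1:U(x_1)\leftrightarrow\exists_K(x_2,\dots,x_r)\,\varphi(\bar x)$.
\end{itemize}
Every model extends in exactly one way, so setting the new variables to $1$ recovers $Z_{\Psi,\E}$. We now have a normal sentence together with some counting definitions. We prove the claim for such sentences by induction on the number of counting definitions. The base case is Theorem~\ref{thm:normal}.

Let $\Psi$ be the conjunction of $\Psi_0$ and the counting definition above, with $\Psi_0$ taken over the same vocabulary as $\Psi$. In a model $\mu$ of $\Psi_0\land\E$, let $e(a)\in\{0,1\}$ be the truth value of $U(a)$, and let $c(a)$ be the number of tuples satisfying $\varphi(a,x_2,\dots,x_r)$. Let $h_1$ be the indicator function of $K$ and put $h_0=1-h_1$. The product $\prod_a h_{e(a)}(c(a))$ is $1$ if $\mu$ satisfies the counting definition and $0$ otherwise.

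Apply Lemma~\ref{lem:exp} to $h_0$ and $h_1$, with the same $\xi$. After padding with zero coefficients, we have one finite index set $I$ such that $\sum_{i\in I}\eta_{e,i}\lambda_i^c$ is a polynomial in $\varepsilon$ with constant term $h_e(c)$, for $e=0,1$ and all $c$.

For $i\in I$, introduce hidden unary predicates $C_{0,i},C_{1,i}$ and a hidden predicate $S_i$ of arity $r$, which is a tuple predicate if $r\ge2$. Obtain $\Psi'$ from $\Psi_0$ by adding tuple rules that say:
\begin{itemize}
\item every element satisfies exactly one $C_{e,i}$, and its index $e$ is the truth value of $U$ at that element;
\item $\forall\bar x:\ S_i(\bar x)\leftrightarrow\big(\varphi(\bar x)\land(C_{0,i}(x_1)\lor C_{1,i}(x_1))\big)$, for each $i\in I$.
\end{itemize}
By induction we can compute $Z_{\Psi',\E}$. A model of $\Psi'\land\E$ is a model of $\Psi_0\land\E$ together with a choice of $i$ for each element $a$, and this choice creates $c(a)$ true atoms of $S_i$. Substituting $z_{C_{e,i}}=\eta_{e,i}$ and $z_{S_i}=\lambda_i$ into $Z_{\Psi',\E}$ therefore gives
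\[
\sum_{\mu\models\Psi_0\land\E}\ \prod_Pz_P^{|P|}\ \prod_{a\in\Delta}\ \sum_{i\in I}\eta_{e(a),i}\,\lambda_i^{c(a)},
\]
where $P$ ranges over the hidden predicates of $\Psi$. Each innermost sum is a polynomial in $\varepsilon$, so their constant terms multiply. The coefficient of $\varepsilon^0$ is thus $Z_{\Psi,\E}$. The substitution raises fixed Laurent polynomials over a fixed number field to polynomially bounded powers, and takes polynomial time.
\end{proof}

By Example~\ref{ex:c2}, Theorem~\ref{thm:main} contains Theorem~3.2 of \citet{Kula25}.

\begin{remark}
The exponent of our running time depends on $k$, whereas for \Ctwo{} the exponent of \citet{Kula25} does not. For anchored logic this dependence is unavoidable unless $\mathsf{FPT}=\mathsf{W[1]}$. By Example~\ref{ex:rows} the logic expresses MSO partitioning, which for some fixed formula is $\mathsf{W[1]}$-hard parameterized by treedepth, and hence by treewidth \citep[Theorem~5.2]{GHKO17}.
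\end{remark}

\subsection{Asymmetric Weights and Edge Sets}

Hidden unary atoms may have individual rational weights given in the input. They add to $W(\sigma)$ a factor for each element $b$ that depends on $b$ and $\tau_b$. This changes only the computation at the leaves, and the reductions of Section~\ref{sec:implications} carry the factor along unchanged.

Suppose now that the Gaifman graph has treewidth at most $k$. Orient its edges with out-degree at most $k$, and add observed predicates $O_1,\dots,O_k$, where $O_i(a,b)$ says that $b$ is the $i$-th out-neighbor of $a$. The Gaifman graph is unchanged. A set of edges is now described by $k$ sets of elements, so quantifiers over edge sets are available.

For a hidden binary predicate $P$ of either kind, both $\exists y:O_i(x,y)\land P(x,y)$ and $\exists y:O_i(x,y)\land P(y,x)$ can be written as properties of $x$. Name them by hidden unary predicates. Every atom of $P$ on an edge then has exactly one unary copy, which can carry an individual weight. The counting polynomial records both $|P|$ and the number of true copies, so the symmetric weights can be applied to the remaining atoms alone. This extends the asymmetric weights of \citet[Section~3.4]{Kula25} to anchored logic.

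\section{A Dichotomy for Universal Fragments}

We now show that no other way of combining hidden atoms is tractable in general.

\begin{definition}[Pattern]
A \emph{shape} is a finite set of atoms over symbols of arity at least two, with no variable repeated inside an atom. A \emph{pattern} $\Pi$ is a finite set of shapes.

Consider a conjunction of sentences $\forall\bar x:\psi$ with $\psi$ quantifier-free. It \emph{follows} $\Pi$ if every hidden non-unary predicate can be given a symbol of the same arity, its \emph{sort}, so that the following holds for each conjunct. After renaming variables and replacing predicates by their sorts, all hidden non-unary atoms of the conjunct lie in one shape of $\Pi$.
\end{definition}

Several predicates may have the same sort. Observed atoms, hidden unary atoms and equalities are unrestricted.

\begin{definition}[Tame Pattern]
A pattern is \emph{tame} if its symbols can be split into \emph{tuple symbols} and binary \emph{row symbols}, each row symbol having one designated \emph{anchor position}, so that every shape consists either of tuple atoms that all have the same set of variables, or of row atoms that all have the same variable in the anchor position.
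\end{definition}

\begin{example}
The two-variable pattern $\{\{R(x,y),R(y,x)\}\}$ is tame, and so is $\{\{R(x,y),R(x,z)\}\}$, but their union is not. The patterns $\{\{R(x,y),S(y,z)\}\}$ and $\{\{S(x,y,z),S(z,x,y)\}\}$ are tame. The patterns $\{\{R(x,y),R(y,z)\}\}$ and $\{\{S(x,y,z),S(x,y,z')\}\}$ are not.
\end{example}

\begin{theorem}\label{thm:dichotomy}
Let $\Pi$ be a pattern.
\begin{enumerate}
\item If $\Pi$ is tame, the sentences following $\Pi$ are domain-liftable, with cardinality constraints, under evidence of bounded width.
\item Otherwise, there is a sentence following $\Pi$ whose WFOMC with unit weights is \sharpP-hard under polynomial-time Turing reductions, even for unary and binary evidence whose Gaifman graph is a forest.
\end{enumerate}
\end{theorem}

For the first part, swap the arguments of the row predicates whose anchor position is the second. In each conjunct, quantify the anchors first and move the other universal quantifiers inside. The conjunct becomes a row rule or a tuple rule, and Theorem~\ref{thm:normal} applies. The second part follows from Lemmas~\ref{lem:obstructions}, \ref{lem:mismatch} and~\ref{lem:inversion} below.

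\subsection{Two Obstructions}

A \emph{mismatch} is a pair of atoms in one shape that have different sets of variables and are not both binary.

For a binary symbol or predicate $R$ and $i\in\{1,2\}$, let $R^{[i]}(v,w)$ be the atom with $v$ at position $i$ and $w$ at the other position. For a symbol $R$, call $(R,i)$ a \emph{slot}.
\begin{itemize}
\item Slots $(R,i)$ and $(S,j)$ are \emph{linked} if some shape contains both $R^{[i]}(v,w)$ and $S^{[j]}(v,w)$.
\item The slot $(R,i)$ is \emph{pinned} if some shape contains $R^{[i]}(v,w)$ and a binary atom without $w$.
\item A slot is \emph{forced} if a possibly empty sequence of links connects it to a pinned slot.
\end{itemize}
An \emph{inversion} is a binary symbol whose two slots are both forced. The name is borrowed from a similar obstruction for queries on probabilistic databases \citep{DS07}.

\begin{lemma}\label{lem:obstructions}
A pattern with no mismatch and no inversion is tame.
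\end{lemma}

\begin{proof}
Make every symbol with a forced slot a row symbol, anchored at that slot, which is unique. Make all other symbols tuple symbols. Consider a shape.

Suppose first that all its atoms have the same set of variables. If it has no row atom, it is as required. Otherwise it contains some $R^{[i]}(v,w)$ with $(R,i)$ forced. Every other atom has the form $S^{[j]}(v,w)$, and $(S,j)$ is linked to $(R,i)$ and hence forced. So all atoms are row atoms with $v$ in the anchor position.

Suppose next that the sets of variables are not all equal. Since there is no mismatch, all atoms are binary. Two atoms with different sets of variables cannot be disjoint, for then both slots of each would be pinned. So they share exactly one variable, and its slot is pinned in both. They are therefore row atoms with the same anchor variable. Two atoms with equal sets of variables both differ from some third atom, so they too have the same anchor variable.
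\end{proof}

\subsection{The Reductions}

We reduce from counting the perfect matchings of a bipartite graph $H$ whose two sides are copies of $[N]$. This problem is \sharpP-hard \citep{Val79}. We may assume that $H$ has no isolated vertices. A \emph{selection} is a map $J:[N]\to[N]$ such that every $(i,J(i))$ is an edge. The perfect matchings are the injective selections.

Both reductions use a domain element for each edge $(i,j)$, marked by an observed predicate $\pr{Edge}$. For each $i$, the edges at the left vertex $i$ are arranged in a path by an observed predicate $\pr{Next}$, with ends marked by $\pr{First}$ and $\pr{Last}$. With hidden unary predicates $U$ and $V$, let $\Phi$ be the universal closure of the conjunction of
\begin{align*}
&\lnot\pr{Edge}(x)\to(\lnot U(x)\land\lnot V(x)),\\
&\big(\pr{First}(x)\to(V(x)\leftrightarrow U(x))\big)\land\big(\pr{Last}(x)\to V(x)\big),\\
&\pr{Next}(x,y)\to\Big(\big(V(y)\leftrightarrow(V(x)\lor U(y))\big)\land\lnot\big(V(x)\land U(y)\big)\Big).
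\end{align*}
On each path, $V$ records whether $U$ has occurred so far, and $U$ must occur exactly once. The models of $\Phi$ thus correspond bijectively to the selections. Since $\Phi$ has no hidden non-unary atoms, it follows every nonempty pattern. What remains is to test injectivity without creating cycles in the evidence.

\begin{lemma}\label{lem:mismatch}
The hardness statement of Theorem~\ref{thm:dichotomy} holds for every pattern with a mismatch.
\end{lemma}

\begin{proof}
Let the two atoms have sets of variables $A\ne B$ with $|A|\ge|B|$. Then $|A|\ge3$, and there is a variable $v_0\in A\setminus B$. The sets $A\setminus\{v_0\}$ and $B$ each have at least two members. We can therefore color their union with colors $x$ and $y$ so that both sets receive both colors: choose a pair from each set, and use the fact that a graph with at most two edges is bipartite. Give $v_0$ the color $z$.

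Take two distinct hidden predicates whose sorts are the symbols of the two atoms. Replacing each variable by its color turns the atoms into atoms $\widehat S(x,y,z)$ and $\widehat R(x,y)$ of these predicates. A universal sentence in $x,y,z$ with no other hidden non-unary atoms is equivalent to one that follows the pattern. To see this, quantify over $A\cup B$ and add the premise that variables of the same color are equal.

Let $\pr{act}(x,y)$ abbreviate $U(x)\land U(y)\land x\ne y$, and let $L_1,L_2$ be observed binary predicates. Our sentence is $\Phi$ together with the universal closures of
\begin{align*}
\widehat R(x,y)&\to\pr{act}(x,y),\\
\widehat S(x,y,z)&\to\pr{act}(x,y)\land\Big(\big(\widehat R(x,y)\land L_1(x,z)\big)\lor\big(\lnot\widehat R(x,y)\land L_2(y,z)\big)\Big).
\end{align*}
For a parameter $\ell\ge0$, give each edge element $(i,j)$ exactly $j$ new $L_1$-successors and $j+\ell$ new $L_2$-successors. The Gaifman graph consists of paths with pendant leaves.

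Fix a selection $J$. For different ordered pairs $(a,b)$, the sets of ground atoms $\{\widehat R(a,b)\}\cup\{\widehat S(a,b,c):c\in\Delta\}$ are disjoint. If $\pr{act}(a,b)$ fails, all these atoms are false. Otherwise $a=(i,J(i))$ and $b=(i',J(i'))$ with $i\ne i'$. There are then $2^{J(i)}$ satisfying assignments with $\widehat R(a,b)$ true and $2^{J(i')+\ell}$ with $\widehat R(a,b)$ false. All remaining atoms of the two predicates are unconstrained. The number of models is therefore
\[
2^{\,n^{|A|}-n^3+n^{|B|}-n^2}\cdot p(2^\ell),
\qquad\text{where}\quad
p(\lambda)=\sum_J\ \prod_{i\ne i'}\big(2^{J(i)}+\lambda\,2^{J(i')}\big).
\]
The polynomial $p$ has degree at most $N(N-1)$, so the model counts for $\ell=0,\dots,N(N-1)$ determine it. At $\lambda=-1$, the term of every non-injective selection vanishes. Every injective selection contributes the same nonzero number $\prod_{j\ne j'}(2^j-2^{j'})$, with $j,j'\in[N]$. Dividing $p(-1)$ by this number gives the number of perfect matchings.
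\end{proof}

\begin{lemma}\label{lem:inversion}
The hardness statement of Theorem~\ref{thm:dichotomy} holds for every pattern with an inversion.
\end{lemma}

\begin{proof}
We first show what a forced slot $(R,i)$ allows. Let $R_1,R_2$ be hidden predicates of sort $R$, and let $\psi(v,w,w')$ be a quantifier-free formula whose only hidden atoms are $R_1^{[i]}(v,w)$ and $R_2^{[i]}(v,w')$. We claim that the universal closure of $\psi$ can be expressed by conjuncts following the pattern, using fresh predicates whose interpretations are uniquely determined.

If $(R,i)$ is linked to $(S,j)$, then the conjunct $\forall v\forall w:R_1^{[i]}(v,w)\leftrightarrow S_1^{[j]}(v,w)$ follows the pattern, where $S_1$ is a fresh predicate of sort $S$. It makes $S_1$ a copy of $R_1$, possibly transposed. By copying $R_1$ and $R_2$ along a sequence of links, we may assume that $(R,i)$ itself is pinned.

Some shape then contains $R^{[i]}(v,w)$ and a binary atom without $w$. Write this atom as $S^{[j]}(v',w')$ with $w'\notin\{v,w\}$, where $v'$ is either $v$ or a fourth variable. With a fresh predicate $P$ of sort $S$, use the universal closures of
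\[
(v'=v\land w'=w)\to\big(R_2^{[i]}(v,w)\leftrightarrow P^{[j]}(v',w')\big)
\qquad\text{and}\qquad
v'=v\to\psi',
\]
where $\psi'$ is $\psi$ with $P^{[j]}(v',w')$ in place of $R_2^{[i]}(v,w')$. Both follow the pattern. The first makes $P$ a copy of $R_2$, and the second then expresses $\psi$. This proves the claim.

Now let $R$ be an inversion. From each edge element $(i,j)$, start a path through $j$ new elements, described by an observed predicate $\pr{Succ}$, and mark its last element by $\pr{End}$. The Gaifman graph is a forest. Let $h(a)$ be the number of $\pr{Succ}$-steps from $a$ to the end of its path, so that $h((i,j))=j$. Our sentence is $\Phi$ together with the universal closures of
\begin{align}
\pr{End}(x)&\to\big(R_1(x,y)\leftrightarrow\pr{End}(y)\big),\label{eq:i1}\\
\pr{End}(y)&\to\lnot R_2(x,y),\label{eq:i2}\\
\pr{Succ}(y',y)&\to\big(R_1(x,y)\leftrightarrow R_2(x,y')\big),\label{eq:i3}\\
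\pr{Succ}(x,x')&\to\big(R_1(x,y)\leftrightarrow R_2(x',y)\big),\label{eq:i4}\\
\big(U(x)\land U(y)\land x\ne y\big)&\to\lnot R_1(x,y).\label{eq:i5}
\end{align}
Formulas \eqref{eq:i1}, \eqref{eq:i2} and \eqref{eq:i5} follow the pattern, since each has one hidden binary atom and $R$ occurs in some shape. We express \eqref{eq:i3} and \eqref{eq:i4} by the claim, applied to the slots $(R,1)$ and $(R,2)$ respectively.

Formulas \eqref{eq:i1}--\eqref{eq:i4} are satisfied by
\[
R_1(a,b)\iff h(b)=h(a),\qquad R_2(a,b)\iff h(b)=h(a)+1.
\]
This is their only solution, by induction on $h(a)$. The row $R_1(a,\cdot)$ is determined by \eqref{eq:i1} if $h(a)=0$, and otherwise by \eqref{eq:i4} from the $R_2$-row of the successor of $a$. The row $R_2(a,\cdot)$ is then determined by \eqref{eq:i2} and \eqref{eq:i3}. Consequently \eqref{eq:i5} says that the selection is injective, and the number of models equals the number of perfect matchings of $H$.
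\end{proof}

\begin{remark}
Form (P2) counts along columns, and it cannot be allowed to count along rows as well. Give each edge element $(i,j)$ exactly $j$ private $L_1$-successors, and add a separate observed path on $N$ elements. Besides $\Phi$, require that the row of every unselected $x$ is empty, and that the row of every selected $x$ is an initial segment of the path with $\#y\,R(x,y)=\#y\,L_1(x,y)$. Finally, require by (P2) that no element is the last element of two rows. The models correspond to the perfect matchings of $H$, the evidence is a forest, and everything except the comparison of the two counts is anchored.
\end{remark}

\section{New Results on the Envy-Free Seating Arrangement Problem}

We use the setting of \citet{BCW23} and \citet{Kula25}. There are $n$ agents, divided into $q$ nonempty \emph{classes} of sizes $n_1,\dots,n_q$. There is also a simple graph $G$ whose $n$ vertices are the seats. An \emph{arrangement} is a bijection from the agents to the seats. An agent of class $s$ gains the rational amount $p_s(t)$ from each neighbor of class $t$, and its \emph{utility} is the sum of these gains. If $n_s=1$, we set $p_s(s)=0$. An arrangement is \emph{envy-free} if no agent can strictly increase its utility by exchanging seats with another agent.

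\begin{theorem}\label{thm:seating}
For fixed $q$ and $k$, the envy-free arrangements of agents from $q$ classes can be counted in polynomial time on graphs of treewidth or clique-width at most $k$. The preferences are part of the input, and the degree of the graph is unrestricted.
\end{theorem}

\begin{proof}
Let the observed predicate $E$ be the adjacency relation of $G$, and let the hidden unary predicate $C_s$ mark the seats taken by class $s$. Envy-freeness depends only on $C_1,\dots,C_q$. Every partition of the seats with $|C_s|=n_s$ for all $s$ arises from $\prod_sn_s!$ arrangements. Put
\[
u_s(y)=\sum_{t=1}^qp_s(t)\cdot\#x\,\big(E(x,y)\land C_t(x)\big).
\]
An agent of class $s$ at seat $a$ has utility $u_s(a)$. Suppose it exchanges seats with an agent of class $t$ at seat $b\ne a$. Its new utility is $u_s(b)$ if $a$ and $b$ are not adjacent, and $u_s(b)+p_s(t)-p_s(s)$ if they are.

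Taking $t=s$ shows that, in an envy-free arrangement, all agents of class $s$ have the same utility $\theta_s$. There are at most $(n+1)^q$ candidates for each $\theta_s$, so we can enumerate the distinct candidate vectors $(\theta_1,\dots,\theta_q)$. A partition is envy-free with these utilities exactly when it satisfies, for all $s$ and $t$,
\begin{align*}
&\forall y:\ C_s(y)\to u_s(y)=\theta_s,\\
&\forall x\forall y:\ \big(x\ne y\land C_s(x)\land\lnot E(x,y)\big)\to u_s(y)\le\theta_s,\\
&\forall x\forall y:\ \big(C_s(x)\land C_t(y)\land E(x,y)\big)\to u_s(y)+p_s(t)-p_s(s)\le\theta_s.
\end{align*}
Each comparison is a property of $y$ of form (P2). Its table depends on the preferences and on $\theta_s$, and can be computed in polynomial time. Together with the statement that every seat has exactly one class, these conditions form an anchored sentence that depends only on $q$.

By Theorem~\ref{thm:main} we can count its models with $|C_s|=n_s$ for all $s$. Summing over the vectors $(\theta_1,\dots,\theta_q)$ and multiplying by $\prod_sn_s!$ gives the answer.
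\end{proof}

\section{Conclusion}

Under evidence of bounded width, polynomial-time weighted model counting extends from \Ctwo{} to anchored logic, which has any number of variables and includes CMSO over the evidence. Among the universal fragments given by patterns, the algorithm covers every domain-liftable one, unless $\mathsf{\#P}\subseteq\mathsf{FP}$. This classification is about fragments, and an individual sentence whose pattern is not tame may still be easy. Our algorithm inherits the large constants of the translation from logic to automata, so practical use would require automata designed for the sentence at hand. We leave open whether the degree bound can also be removed for counting stable seating arrangements.

\end{document}
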